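# Exact Limits on the Rate of Approximation of the Integral Funnel of Nonlinear Control Systems with Limited Control Resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** An autonomous control system in $\mathbb R^n$ is considered whose controls lie in a ball of $L_p$, $1<p<\infty$. The right-hand side satisfies Lipschitz and linear growth conditions and need not be affine in the control. Bounding the controls by $\beta$ changes the set of trajectories by $O(\beta^{1-p})$, and making them constant on $N$ equal intervals changes it by $O(N^{1/p-1})$. These orders are attained for the set of trajectories, but no fixed system attains them for the integral funnel. For $n\ge2$ the slowest convergence of the funnel is described exactly. Let $\omega$ be positive and nonincreasing. Some system has funnel error at least $c\,\omega(\beta)\beta^{1-p}$ for all large $\beta$ if and only if $\int^\infty\omega(t)^{3n/2}\,dt/t<\infty$. When the error is measured uniformly over a compact set of initial states, some system has funnel error at least $c\,\omega(N)N^{1/p-1}$ for all large $N$ if and only if $\int^\infty\omega(t)^{3np/2}\,dt/t<\infty$. The second test also holds for approximation by the vertices of Euler's broken lines.

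## 1. Introduction

The set of trajectories of a control system records all its possible motions. The integral funnel, which is the union of their graphs, records only which states can be reached at which times. Every approximation of the first set gives an approximation of the second. The funnel may, however, be easier to approximate, because a given position can be approached along a different trajectory.

For geometric constraints on the controls, the accuracy of Euler's scheme is well studied. First order was proved by Dontchev and Farkhi [4] for convex Lipschitz differential inclusions. Without convexity, Grammel [6] obtained order $1/2$ and Sandberg [12], [13] obtained order $1$.

An integral constraint allows arbitrarily large controls on short intervals, so these results do not apply directly. For systems which are affine in the control, approximations with error evaluation are available (see [8], [9]). For general nonlinear systems, Guseinov [7] approximated the attainable sets. N. Huseyin, A. Huseyin and Guseinov [10] then approximated the set of trajectories and the integral funnel. Their construction bounds the controls by a number $\beta$, with error $O(\beta^{1-p})$, and passes to finitely many piecewise-constant controls and their Euler's broken lines. The number $N$ of time steps comes from a compactness argument, which gives no rate.

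The present paper determines how far the convergence of the funnel in [10] can be quantified for autonomous systems. The time step causes an error $O(N^{1/p-1})$. For $n\ge2$ neither this exponent nor the exponent of $\beta$ can be improved, even for one funnel of one system. Nevertheless, for every system both errors are of smaller order, and the least possible gain is given by an integral test. For example, when $n\ge2$:

- A lower bound $c\,\beta^{1-p}(\log\beta)^{-\lambda}$ for all large $\beta$ is possible exactly when $\lambda>2/(3n)$. One initial state suffices.
- A lower bound $c\,N^{1/p-1}(\log N)^{-\lambda}$ for all large $N$ is possible exactly when $\lambda>2/(3np)$. Here the error is uniform over a compact set of initial states.

The reason for the gain is that a very large control value is indispensable only if it produces a direction of motion which smaller values cannot imitate. In finite dimension this cannot happen at too many magnitudes. I am not aware of earlier results of this kind for control systems.

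Section 2 contains the assumptions and auxiliary propositions. Section 3 adapts a known rounding technique to evaluate the error for the set of trajectories (Theorem 3.1). The main results are in the next two sections. Section 4 proves the improved estimates for the funnel (Theorem 4.1). Section 5 constructs systems showing that they are best possible (Theorems 5.1 and 5.2, Corollary 5.1).

## 2. The System and Its Approximations

Consider the system
$$\dot x(t)=f(x(t),u(t)),\qquad x(0)=x_0,\qquad t\in[0,1],\tag{2.1}$$
where $x\in\mathbb R^n$ and $u\in\mathbb R^m$. For a fixed $p\in(1,\infty)$ the set of admissible controls is
$$U=\{u(\cdot)\in L_p([0,1];\mathbb R^m):\|u(\cdot)\|_p\le1\}.$$
Other time intervals and radii reduce to these by scaling. We impose the conditions of [10] in their autonomous form.

**2.A.** For each bounded $D\subset\mathbb R^n$ there are $\gamma_1,\gamma_2,\gamma_3$ such that, for $x,y\in D$ and $u,v\in\mathbb R^m$,
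$$\|f(x,u)-f(y,v)\|\le[\gamma_1+\gamma_2(\|u\|+\|v\|)]\|x-y\|+\gamma_3\|u-v\|.$$

**2.B.** There is $\gamma_4$ such that $\|f(x,u)\|\le\gamma_4(1+\|x\|)(1+\|u\|)$ for all $x,u$.

Let $X(x_0)$ be the set of trajectories generated by $U$, and let $F(x_0)\subset\mathbb R^{n+1}$ be the union of their graphs. For $\beta\ge1$ and an integer $N\ge1$ put $\Delta=1/N$ and $t_i=i\Delta$. We use the following subsets of $U$.

- $U^\beta$ consists of the controls with $\|u(t)\|\le\beta$ almost everywhere.
- $U_N$ consists of the controls which are constant on each $[t_i,t_{i+1})$, and $U_N^\beta=U^\beta\cap U_N$.
- $U_N^{\beta,\delta,\sigma}$ consists of the controls in $U_N$ with values of the form $rb$. Here $r$ is a node of the uniform partition of $[0,\beta]$ with step $\delta$, and $b$ belongs to a finite $\sigma$-net on the unit sphere of $\mathbb R^m$.

The corresponding sets of trajectories and funnels carry the same indices. The integral constraint gives
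$$U_N\subset U^\beta\quad\text{for }\beta=N^{1/p}.\tag{2.2}$$

The Euler's broken line of $u(\cdot)\in U_N$ is defined by $z(0)=x_0$ and
$$z(t)=z(t_i)+(t-t_i)f(z(t_i),u(t_i)),\qquad t\in[t_i,t_{i+1}].$$
Let $Z_N^{\beta,\delta,\sigma}(x_0)$ be the set of broken lines generated by $U_N^{\beta,\delta,\sigma}$, and let $\Phi_N^{\beta,\delta,\sigma}(x_0)$ be the set of their vertices $(t_i,z(t_i))$. These are the finite approximations of [10].

The Hausdorff distances in $\mathbb R^{n+1}$ and $C([0,1];\mathbb R^n)$ are written $h$ and $h_C$. Fix a compact set $X_0$ of initial states, possibly a single point, and denote
$$G(\beta)=\sup_{x_0\in X_0}h\big(F(x_0),F^\beta(x_0)\big),\qquad E(N)=\sup_{x_0\in X_0}h\big(F(x_0),F_N(x_0)\big),$$
$$E_*(N)=\inf_{\beta,\delta,\sigma}\ \sup_{x_0\in X_0}h\big(F(x_0),\Phi_N^{\beta,\delta,\sigma}(x_0)\big).$$
Thus $E_*(N)$ is the best accuracy of the construction of [10] with $N$ time steps.

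Let $B_n(\alpha)$ be the closed ball of radius $\alpha$ about the origin. By 2.B and the continuous and discrete Gronwall inequalities, there is $\alpha\ge1$ such that $B_n(\alpha)$ contains all Euler's broken lines starting in $X_0$. It can be taken to contain also all solutions starting in $X_0$ on intervals of length at most $2$ with $\|u(\cdot)\|_p\le1$. Choose $L\ge1$ so that, for $x,y\in B_n(\alpha)$,
$$\begin{gathered}\|f(x,u)\|\le L(1+\|u\|),\qquad \|f(x,u)-f(x,v)\|\le L\|u-v\|,\\ \|f(x,u)-f(y,u)\|\le L(1+\|u\|)\|x-y\|.\end{gathered}\tag{2.3}$$

The letters $c,C$ denote positive constants which may change from line to line. They may depend on the system, on $p$ and on $X_0$, but not on the discretization parameters or on running indices. Throughout,
$$q=\frac{3n}{2}.$$

The first proposition follows from (2.3) and Gronwall's inequality.

**Proposition 2.1.** *Let $y(\cdot)$ be the trajectory generated by $v(\cdot)\in U$ from $x_0\in X_0$. For every continuous $w:[0,1]\to B_n(\alpha)$,*
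$$\|y-w\|_C\le e^{2L}\max_t\Big\|x_0+\int_0^tf(w(\tau),v(\tau))\,d\tau-w(t)\Big\|.$$
*In particular, the trajectories generated by $u,v\in U$ from $x_0$ differ by at most $C\|u-v\|_1$.*

**Proposition 2.2.** *The trajectory and the Euler's broken line of $u(\cdot)\in U_N$ differ by at most $C\Delta^{\min\{1,\,2-2/p\}}$. If $u(\cdot)\in U_N^\beta$, they also differ by at most $C\beta\Delta$.*

*Proof.* Put $\ell_i=\Delta(1+\|u(t_i)\|)$. The broken line varies by at most $L\ell_i$ on $[t_i,t_{i+1}]$, so Proposition 2.1 bounds the difference by $C\sum\ell_i^2$. For $p\ge2$ this sum is at most $4\Delta$. For $p\le2$ it is at most $(\sum\ell_i^p)^{2/p}\le4\Delta^{2-2/p}$. Finally, $\sum\ell_i\le2$, and $\ell_i\le2\beta\Delta$ if $u(\cdot)\in U^\beta$. ∎

The next proposition is the rounding argument of Bárány and Grinberg [1], with one extra coordinate for the control resource.

**Proposition 2.3.** *Let $K_1,\dots,K_N\subset\mathbb R^n\times\mathbb R$ be compact sets whose projections to $\mathbb R^n$ have diameter at most $d$, and let $(w_i,e_i)\in\operatorname{co}K_i$. Then there are $(w_i',e_i')\in K_i$ such that*
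$$\sum_{i=1}^Ne_i'\le\sum_{i=1}^Ne_i,\qquad\Big\|\sum_{i=1}^k(w_i'-w_i)\Big\|\le(n+1)d\quad(k=1,\dots,N).$$

*Proof.* We use the Shapley–Folkman lemma [14]. It states that a sum of points from the convex hulls of finitely many subsets of $\mathbb R^{n+1}$ equals another such sum in which all but at most $n+1$ points lie in the sets themselves.

At step $k$, adjoin $(w_k,e_k)$ to the points which are not yet fixed. Rewrite their sum by the lemma, and fix the points which now lie in their sets $K_i$. After this step the first $k$ points have their original sum, and at most $n+1$ of them can change later. After step $N$, replace each unfixed point by a point of its set $K_i$ with least last coordinate. Both inequalities follow. ∎

## 3. Error Evaluation for the Set of Trajectories

Without the integral constraint, the first estimate below corresponds to Sandberg's theorem [13].

**Proposition 3.1.** *For every $x_0\in X_0$,*
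$$h_C\big(X^\beta(x_0),X_N^\beta(x_0)\big)\le C\beta\Delta,\qquad h_C\big(X_N^\beta(x_0),X_N^{\beta,\delta,\sigma}(x_0)\big)\le C(\delta+\sigma).$$

*Proof.* Let $x(\cdot)$ be generated by $u(\cdot)\in U^\beta$, and put $\bar x(t)=x(t_i)$ on $[t_i,t_{i+1})$. Since $\|x(t)-\bar x(t)\|\le2L\beta\Delta$, every $v(\cdot)\in U$ satisfies
$$\int_0^1\|f(x,v)-f(\bar x,v)\|\,dt\le4L^2\beta\Delta.\tag{3.1}$$
The integral of $(f(\bar x,u),\|u\|^p)$ over $[t_i,t_{i+1}]$ lies in the convex hull of the compact set
$$\{\Delta(f(x(t_i),w),\|w\|^p):\|w\|\le\beta\}.$$
Proposition 2.3 with $d=4L\beta\Delta$ therefore gives $v(\cdot)\in U_N^\beta$ such that
$$\Big\|\int_0^t[f(\bar x,v)-f(\bar x,u)]\,d\tau\Big\|\le4(n+2)L\beta\Delta,\qquad t\in[0,1].$$
Now (3.1), used for $u$ and $v$, and Proposition 2.1 give the first estimate.

For the second, round the norm of each value of $v(\cdot)\in U_N^\beta$ down to a node, and replace its direction by a nearest point of the net. The new control is admissible and differs from $v(\cdot)$ by at most $\delta+\sigma$ in $L_1$. ∎

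A broken line generated by $U_N^\beta$ varies by at most $2L\beta\Delta$ on each interval. Letting $\delta,\sigma\to0$ in Propositions 3.1 and 2.2, we obtain
$$\max\{E(N),E_*(N)\}\le G(\beta)+C\beta/N\qquad\text{for every }\beta\ge1.\tag{3.2}$$

**Theorem 3.1.** *Under conditions 2.A and 2.B, for every $x_0\in X_0$,*
$$h_C\big(X(x_0),Z_N^{\beta,\delta,\sigma}(x_0)\big)+h\big(F(x_0),\Phi_N^{\beta,\delta,\sigma}(x_0)\big)\le C\big(\beta^{1-p}+\Delta^{1-1/p}+\delta+\sigma\big).$$

*Proof.* Put $\beta'=\min\{\beta,\Delta^{-1/p}\}$. Replacing $u(\cdot)\in U$ by zero where its norm exceeds $\beta'$ changes it by at most $(\beta')^{1-p}$ in $L_1$. Apply the first estimate of Proposition 3.1 with $\beta'$, the second with $\beta$, and then Proposition 2.2. This approximates every trajectory by a broken line with the stated accuracy. Conversely, every broken line is close to a trajectory by Proposition 2.2. For the funnel, note that by (2.2) a broken line varies by at most $2L\Delta^{1-1/p}$ on each interval. ∎

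**Remark 3.1.** For the set of trajectories, both powers are attained by the scalar system $\dot x=u$, $x_0=0$. At time $\tau=(2\beta)^{-p}$ an admissible control reaches $2\beta\tau$, whereas controls in $U^\beta$ reach at most $\beta\tau$. The gap is $2^{-p}\beta^{1-p}$. By (2.2), the gap for $U_N$ is at least $2^{-p}N^{1/p-1}$.

**Remark 3.2.** If $f$ depends on $t$ and satisfies 2.A with respect to $(t,x)$, time can be added as a coordinate. Theorems 3.1 and 4.1 then hold with $n+1$ in place of $n$.

Mere continuity in $t$, which is allowed in [10], gives no rate in $N$. Take $\dot x=|u-g(t)|$, $x_0=0$, with $g(t)=\sum_{j\ge1}c_j\cos(2\pi j!\,t)$, $c_j\ge0$, $\sum c_j\le1$. The zero function is a trajectory. Every $u\in U_N$ is orthogonal to the cosines with $j\ge N$, so $x(1)\ge\frac12\sup_{j\ge N}c_j$. This can tend to zero arbitrarily slowly.

## 4. Improved Error Evaluation for the Integral Funnel

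We begin with a bound on how often a sequence of vectors can produce a new direction. Counting by disjoint caps and by volume increments is a classical device in convex approximation [3], [5], [11].

**Proposition 4.1.** *Let $v_k,\psi_k\in B_n(1)$ and $a_k>0$, where $k$ runs over a set of integers. Suppose that*
$$\langle\psi_k,v_k\rangle\ge a_k,\qquad\langle\psi_k,v_k-2v_j\rangle\ge a_k-\frac{a_j}4\quad(j<k).\tag{4.1}$$
*Then $\sum a_k^{n/2}$ is bounded by a constant depending only on $n$.*

*Proof.* First suppose that all the norms $\|v_k\|,\|\psi_k\|$ lie in $(1/2,1]$. Note that $a_k\le1$. Define a cap and its sum with a segment:
$$Q_k=\Big\{w:\|w\|\le1-\frac{a_k}4,\ \ \langle\psi_k,w\rangle>\|\psi_k\|\Big(1-\frac{a_k}2\Big)\Big\},\qquad P_k=[v_k/2,v_k]+Q_k.$$
On $P_k$ we have
$$\langle\psi_k,w\rangle>H_k:=\|\psi_k\|+\tfrac12(\langle\psi_k,v_k\rangle-a_k).$$
If $j<k$ and $w\in P_j$, then (4.1) gives
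$$\langle\psi_k,w\rangle\le\max\{0,\langle\psi_k,v_j\rangle\}+\|\psi_k\|-\frac{a_j}8\le H_k.$$
Hence the sets $P_k\subset B_n(2)$ are pairwise disjoint.

The cap $Q_k$ has height $a_k/4$ and base radius between $\sqrt{a_k}/2$ and $\sqrt{a_k}$. Its volume is therefore at least $ca_k^{(n+1)/2}$, and its diameter is at most $2\sqrt{a_k}$. So its orthogonal projection along $v_k$ has $(n-1)$-dimensional measure at least $ca_k^{n/2}$. Every line parallel to $v_k$ which meets $Q_k$ meets $P_k$ in a segment of length at least $1/4$. Thus $P_k$ has volume at least $ca_k^{n/2}$, and the bound follows.

In general, group the indices by the conditions $\|v_k\|\in(2^{-i-1},2^{-i}]$ and $\|\psi_k\|\in(2^{-l-1},2^{-l}]$, where $i,l\ge0$. The case already proved applies to $2^iv_k$, $2^l\psi_k$, $2^{i+l}a_k$. The group thus contributes at most $C2^{-(i+l)n/2}$, which is summable over $i,l$. ∎

Fix an integer $m_0\ge1$ with $2^{-m_0(p-1)}\le1/4$. For $k\ge m_0$ put
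$$K_k(x)=\operatorname{co}\Big(\{0\}\cup\Big\{\frac{(1,f(x,w))}{\|w\|}:1\le\|w\|\le2^{k-m_0}\Big\}\Big)\subset\mathbb R^{n+1},$$
$$d_k=\max\Big\{\operatorname{dist}\Big(\frac{(0,f(x,u))}{\|u\|},\,2K_k(x)\Big):x\in B_n(\alpha),\ 2^k\le\|u\|\le2^{k+1}\Big\}.\tag{4.2}$$
The number $d_k$ measures how well control values of size $2^k$ can be imitated by smaller ones. The first coordinate accounts for the time which the imitation takes.

**Proposition 4.2.** $\sum_kd_k^{\,q}<\infty$.

*Proof.* For $\|u\|\ge1$ the function $\bar f(x,u)=f(x,u)/\|u\|$ is bounded by $2L$ and is $2L$-Lipschitz in $x\in B_n(\alpha)$. In particular $d_k\le2L$.

The indices with $d_k<16\cdot2^{-k}$ contribute a finite sum. Split the other indices into residue classes modulo $m_0+1$, and consider one class. Let $(x_k,u_k)$ attain the maximum in (4.2). By separation, there is a unit vector $(\psi_k^0,\psi_k)\in\mathbb R\times\mathbb R^n$ with
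$$\langle\psi_k,\bar f(x_k,u_k)\rangle\ge d_k+2\big(\psi_k^0\tau+\langle\psi_k,w\rangle\big)\qquad\text{for all }(\tau,w)\in K_k(x_k).$$
The set $K_k(x_k)$ contains $0$. For $j<k$ in the class it also contains $(\|u_j\|^{-1},\bar f(x_k,u_j))$, and $2\|u_j\|^{-1}\le d_j/8$. Therefore
$$\langle\psi_k,\bar f(x_k,u_k)\rangle\ge d_k,\qquad\langle\psi_k,\bar f(x_k,u_k)-2\bar f(x_k,u_j)\rangle\ge d_k-\frac{d_j}8.$$

Replacing $x_k$ by a point $x\in B_n(\alpha)$ with $\|x-x_k\|\le d_k/(12L)$ changes each left-hand side by at most $d_k/2$. For fixed $x$, apply Proposition 4.1 to the indices $k$ having this property, with $v_k=\bar f(x,u_k)/(2L)$ and $a_k=d_k/(4L)$. We get
$$\sum_{k:\ \|x-x_k\|\le d_k/(12L)}d_k^{\,n/2}\le C.$$
Integrate over $x\in B_n(\alpha)$. The index $k$ occurs on a set of measure at least $cd_k^{\,n}$, so $\sum d_k^{\,3n/2}<\infty$. ∎

Denote
$$\varepsilon_k=2\cdot2^{-kp}+2\sup_{j\ge k}d_j2^{-j(p-1)}.$$

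**Proposition 4.3.** *If $k\ge m_0$ and $\varepsilon_k\le1$, then $G(2^k)\le C\varepsilon_k$.*

*Proof.* We first show that for all $x\in B_n(\alpha)$ and $u\in\mathbb R^m$ there are finitely many $c_l\ge0$ and $w_l\in B_m(2^k)$ such that
$$\sum_lc_l\|w_l\|^p\le\|u\|^p,\qquad\Big\|(1,f(x,u))-\sum_lc_l(1,f(x,w_l))\Big\|\le\varepsilon_k\|u\|^p.\tag{4.3}$$
This is trivial for $\|u\|\le2^k$. Suppose that it holds for norms up to $2^j$, where $j\ge k$, and let $2^j<\|u\|\le2^{j+1}$. By (4.2) there are $c_l\ge0$ and $w_l$, with $\|w_l\|\le2^{j-m_0}$ and $\sum c_l\|w_l\|\le2\|u\|$, for which the error in (4.3) is at most
$$1+d_j\|u\|\le\tfrac12\varepsilon_k\|u\|^p.$$
The choice of $m_0$ gives $\sum c_l\|w_l\|^p\le\frac12\|u\|^p$. Applying the induction hypothesis to each $w_l$ does not increase this sum, and adds an error of at most $\frac12\varepsilon_k\|u\|^p$. This proves (4.3).

Now let $(T,x(T))\in F(x_0)$, where $x(\cdot)$ is generated by $u(\cdot)$. By density and Proposition 2.1 we may assume that $u(\cdot)$ is a step function. Divide $[0,T]$ into intervals of lengths $\tau_i$ on which $u(t)=u_i$, and let $x_i$ be the values of $x(\cdot)$ at the division points.

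Apply (4.3) to $(x_i,u_i)$, and replace the $i$-th interval by a block in which each $w_l$ is used for time $\tau_ic_l$. Concatenating the blocks gives a step function $v(\cdot)$ on an interval $[0,T']$, with
$$\|v(t)\|\le2^k,\qquad\|v(\cdot)\|_p\le1,\qquad|T'-T|\le\varepsilon_k.$$
Let $y(\cdot)$ be the corresponding solution from $x_0$, and let $y_i$ be its values at the ends of the blocks. Let $\ell_i$ be the integral of $1+\|v\|$ over the $i$-th block. Then $\sum\ell_i\le4$, and the block has length $O(\tau_i)$. By (2.3) and (4.3),
$$\|y_{i+1}-x_{i+1}\|\le(1+L\ell_i)\|y_i-x_i\|+\varepsilon_k\tau_i\|u_i\|^p+O(\tau_i^2).$$
The constants in $O(\cdot)$ may depend on $u(\cdot)$ and $k$, but not on the division. A sufficiently fine division thus gives
$$\|y(T')-x(T)\|\le2e^{4L}\varepsilon_k.$$
If $T'\le1$, then $(T',y(T'))$ is the required point of $F^{2^k}(x_0)$.

If $T'>1$, the set where $\|v(t)\|\le1$ has measure at least $T'-1$. Delete from it a finite union $J$ of intervals of total length $T'-1$, and close up the gaps. The resulting control belongs to $U^{2^k}$. Its trajectory ends at $\tilde y(T')$, where $\dot{\tilde y}=(1-\mathbf 1_J)f(\tilde y,v)$ and $\tilde y(0)=x_0$. Gronwall's inequality gives $\|\tilde y(T')-y(T')\|\le2Le^{4L}\varepsilon_k$. Since $|1-T|\le\varepsilon_k$, the point $(1,\tilde y(T'))$ is as required. ∎

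**Theorem 4.1.** *For every system (2.1) satisfying 2.A and 2.B and every compact $X_0$,*
$$\int_1^\infty\big(\beta^{p-1}G(\beta)\big)^{3n/2}\,\frac{d\beta}\beta<\infty,\qquad\sum_{N=1}^\infty\frac1N\big(N^{1-1/p}E(N)\big)^{3np/2}<\infty.$$
*Moreover, $G(\beta)=o(\beta^{1-p})$ and $E(N)=o(N^{1/p-1})$. Both assertions about $E$ also hold for $E_*$.*

*Proof.* Put $g_k=2^{k(p-1)}G(2^k)$ for $k\ge0$. For large $k$, Proposition 4.3 gives
$$g_k^q\le C2^{-kq}+C\sum_{j\ge k}d_j^{\,q}\,2^{-(j-k)(p-1)q}.$$
Hence $\sum g_k^q<\infty$ by Proposition 4.2. Since $G$ is nonincreasing, the assertions about $G$ follow.

Let $2^{ip}\le N<2^{(i+1)p}$. Taking $\beta=2^{i-l}$ in (3.2), we obtain
$$N^{1-1/p}\max\{E(N),E_*(N)\}\le Cb_i,\qquad b_i=\min_{0\le l\le i}\big(2^{l(p-1)}g_{i-l}+2^{-l}\big).$$
The sequence $b_i$ is bounded. If $b_i>2^{1-l}$, then either $i<l$ or $g_{i-l}>2^{-lp}$. Consequently
$$\sum_ib_i^{pq}\le C\sum_{l\ge0}2^{-lpq}\Big(l+\#\{k:g_k>2^{-lp}\}\Big)\le C\Big(1+\sum_kg_k^q\Big)<\infty.$$
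The sum of $1/N$ over $2^{ip}\le N<2^{(i+1)p}$ is at most $2^p$, and $b_i\to0$. This proves the remaining assertions. ∎

## 5. Systems with the Slowest Convergence

In this section $n\ge2$, $m\ge1$, and $\omega:[1,\infty)\to(0,\infty)$ is nonincreasing.

**Theorem 5.1.** *Suppose that $\int_1^\infty\omega(t)^{3n/2}\,dt/t<\infty$. Then there are a system (2.1) satisfying 2.A and 2.B and a one-point set $X_0$ such that, for all large $\beta$ and $N$,*
$$G(\beta)\ge c\,\omega(\beta)\beta^{1-p},\qquad\min\{E(N),E_*(N)\}\ge c\,\omega(N^{1/p})N^{1/p-1}.$$

**Theorem 5.2.** *Suppose that $\int_1^\infty\omega(t)^{3np/2}\,dt/t<\infty$. Then there is a system (2.1) satisfying 2.A and 2.B such that, with $X_0=[0,1]^n$ and for all large $N$,*
$$\min\{E(N),E_*(N)\}\ge c\,\omega(N)N^{1/p-1}.$$

Both systems are built from one family of vector fields, which we describe first.

Replacing $\omega$ by a small multiple of $\omega(t)+1/\log_2(2t)$, we may assume that $c/\log_2(2t)\le\omega(t)\le1/2$. By Proposition 2.2,
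$$E_*(N)\ge E(N)-CN^{-\min\{1,\,2-2/p\}}.$$
The last term is negligible compared with $N^{1/p-1}/\log N$. It therefore suffices to estimate $G$ and $E$.

For $k\ge1$ put $b_k=\omega(2^{k-1})$ in Theorem 5.1, and $b_k=\omega(2^{k-1})^p$ in Theorem 5.2. Let $a_k$ be the smallest integer power of $2$ which is at least $\max_{i\le k}b_i2^{i-k}$. In both cases
$$\frac{a_k}2\le a_{k+1}\le a_k\le\frac12,\qquad a_k\ge b_k\ge ck^{-p},\qquad\sum a_k^q<\infty.\tag{5.1}$$

We use the Smith–Volterra–Cantor construction (see [2]). Start with $[0,1]$. At step $j=1,2,\dots$ remove an open interval of length $4^{-j}$, called a *gap*, from the middle of each of the $2^{j-1}$ remaining intervals. The gaps are pairwise disjoint and have total length $1/2$. Hence the set $M_j$ of midpoints of the gaps of step $j$ consists of $2^{j-1}$ points at mutual distances at least $2^{-j}$.

Choose also a set $V_j$ of at least $c2^{j(n-2)/2}$ unit vectors in $\mathbb R^{n-1}$ whose pairwise scalar products are at most $1-2^{-j}$. A maximal such set has this cardinality. Then
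$$\#(M_j^n\times V_j)\ge c2^{j(q-1)}.$$

Write $x=(y,s)\in\mathbb R^{n-1}\times\mathbb R$. Divide the indices $k$ with $a_k=2^{-j}$ into consecutive blocks of $\#(M_j^n\times V_j)$ indices, the last block possibly being shorter. Call each block a *layer of thickness* $2^{-j}$. Within a layer, assign to the indices distinct pairs
$$(z_k,\nu_k)\in M_j^n\times V_j,\qquad z_k=(y_k,s_k),$$
in such an order that $s_k$ is nonincreasing. The total thickness of all layers is at most
$$\sum_j2^{-j}\Big(1+C2^{-j(q-1)}\#\{k:a_k=2^{-j}\}\Big)\le1+C\sum_ka_k^q<\infty.$$
This is where the integral condition is used.

Let $R_k$ be $1$ plus the total thickness of the layers preceding the layer of $k$. Let $R$ be $1$ plus the total thickness of all layers. With $t_+=\max\{t,0\}$, define
$$\xi_k(x)=\big(R_k+(a_k-2\|x-z_k\|)_+\big)\nu_k.$$
These maps are $2$-Lipschitz and bounded by $R$.

**Proposition 5.1.**

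(a) *If $l<k$, then $\langle\nu_k,\xi_l(x)\rangle\le R_k$, except possibly when $l$ is in the layer of $k$, $z_l\ne z_k$ and $\|x-z_l\|<a_k/2$.*

(b) *If $l\ge k$, then $\langle\nu_k,\xi_l(x)\rangle\le R_k+(l-k+1)a_k$.*

*Proof.* (a) If $l$ lies in an earlier layer, then $\|\xi_l(x)\|\le R_l+a_l\le R_k$. If it lies in the same layer and $\nu_l\ne\nu_k$, the scalar product is at most $(R_k+a_k)(1-a_k)\le R_k$. In the remaining case $z_l\ne z_k$, and $\|\xi_l(x)\|=R_k$ whenever $\|x-z_l\|\ge a_k/2$.

(b) The indices $k,\dots,l$ meet at most $l-k+1$ layers, each of thickness at most $a_k$. ∎

Let $u^1$ be the first coordinate of $u$. Put
$$\chi_k(u)=\operatorname{dist}\big(u^1,\mathbb R\setminus(2^k,2^{k+1})\big),\qquad\chi(u)=\sum_{k\ge1}\chi_k(u).$$
At most one summand is nonzero, and $\chi(u)\le\|u\|/2$. The map $\sum_k\chi_k(u)\xi_k(x)$ is $R$-Lipschitz in $u$ and $\|u\|$-Lipschitz in $x$. Denote
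$$\hat u_k=(3\cdot2^{k-1},0,\dots,0),\qquad\tau_k=2^{-(k+1)p-1},\qquad\kappa_k=\tau_k\chi_k(\hat u_k)=2^{-p-2}\,2^{-k(p-1)}.$$
By these definitions and (5.1),
$$\tau_k\|\hat u_k\|^p\le\tfrac12,\qquad\tau_k\le\kappa_k=o(a_k^2).\tag{5.2}$$
In both proofs $k$ is sufficiently large, and the constants in $O(\cdot)$ are independent of $k$ and of the control.

***Proof of Theorem 5.1.*** Put $P=\bigcup_jM_j^{n-1}$. Since the gaps are disjoint, $y_k$ is at distance at least $a_k^2/2$ from every other point of $P$. Let
$$\varphi_1(s)=(1-|2s+5|)_+,\qquad\varphi_2(s)=20(1-|s+1|)_+.$$
These functions are supported in $[-3,-2]$ and $[-2,0]$ respectively. Let $\Psi(u)\in\mathbb R^{n-1}$ be a bounded Lipschitz function of $u^1$ which vanishes for $u^1\ge0$ and equals $10n\,e_i$ at $u^1=-i/(2n)$. Here $e_1,\dots,e_{n-1}$ is the standard basis. Consider the system
$$\dot y=\varphi_1(s)\Psi(u)+\sum_l\chi_l(u)\xi_l(x),\qquad\dot s=5-\varphi_2(s)\operatorname{dist}(y,P)-\chi(u),\tag{5.3}$$
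with $x_0=(0,-3)$. It satisfies 2.A and 2.B. The affine function
$$W(t,x)=\langle\nu_k,y-y_k\rangle-R_k(5t-3-s)$$
will locally separate a point of $F(x_0)$ from $F^{2^k}(x_0)$.

We first construct this point. Since $\int_0^{1/5}\varphi_1(5t-3)\,dt=1/10$, a control of norm at most $1/2$ steers the system to $(y_k,-2)$ at time $1/5$. Continue with $u=0$. As $y_k\in P$, the state reaches $z_k$ at time $(s_k+3)/5\in(3/5,4/5)$. Then use $\hat u_k$ for time $\tau_k$, and call the resulting position $(t_*,x_*)$.

By (5.2) this control is admissible. During its last part $x(t)=z_k+O(\kappa_k)$, so that $s(t)>0$ and $\langle\nu_k,\xi_k(x(t))\rangle\ge R_k+a_k/2$. Therefore
$$5t_*-3-s_*=\kappa_k,\qquad W(t_*,x_*)\ge\tfrac12a_k\kappa_k.\tag{5.4}$$

Now let $x(\cdot)$ be generated by a control in $U^{2^k}$, so that $\chi_l(u(t))=0$ for $l\ge k$. Suppose that $(T,x(T))$ is within $\kappa_k$ of $(t_*,x_*)$. Then $T>1/2$. Write
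$$5t-3-s(t)=D_1(t)+D_2(t),\qquad D_1(t)=\int_0^t\varphi_2(s)\operatorname{dist}(y,P)\,d\tau,\qquad D_2(t)=\int_0^t\chi(u)\,d\tau.$$
Both $D_1$ and $D_2$ are nonnegative and nondecreasing, and $D_1(T)+D_2(T)\le7\kappa_k$ by (5.4). Thus $s(t)=5t-3+O(\kappa_k)$ on $[0,T]$.

On $[7/20,T]$ it follows that $\varphi_1(s(t))=0$, and so $\|y(t)-y(T)\|\le RD_2(T)$. Hence, on this interval,
$$y(t)=y_k+O(\kappa_k),\qquad s(t)\le5T-3=s_k+O(\kappa_k).\tag{5.5}$$
By (5.2), $\operatorname{dist}(y(t),P)=\|y(t)-y_k\|$ there. Since $\varphi_2(s(t))\ge10$ on $[7/20,9/20]$, some $t'\in[7/20,9/20]$ satisfies
$$\|y(t')-y_k\|\le D_1(T).$$

Let $l<k$ be in the layer of $k$, with $z_l\ne z_k$. By the ordering within the layer, either $\|y_l-y_k\|\ge a_k$ or $s_l\ge s_k+a_k$. In both cases (5.5) excludes the exception in Proposition 5.1(a) on $[t',T]$. Consequently
$$\langle\nu_k,y(T)-y_k\rangle\le D_1(T)+R_kD_2(T).$$
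As $R_k\ge1$, this gives $W(T,x(T))\le0$.

The function $W$ is $7R$-Lipschitz. By (5.4),
$$G(2^k)\ge\min\Big\{\kappa_k,\frac{a_k\kappa_k}{14R}\Big\}\ge c\,a_k2^{-k(p-1)}.\tag{5.6}$$
For $2^{k-1}<\beta\le2^k$ we have $G(\beta)\ge G(2^k)$ and $a_k\ge\omega(\beta)$. This proves the estimate for $G$. The estimate for $E$ follows from (2.2). ∎

In the second system, a weak drift must be balanced by short applications of a large control. Every deviation from equilibrium is penalized. A coarse grid allows too few applications to keep this penalty small.

***Proof of Theorem 5.2.*** Choose $A>4$ with $(A+4)2^{1-p}<A-4$, and put
$$s_k^*=s_k+A\kappa_k,\qquad x_k^*=(y_k,s_k^*),\qquad J_k=[s_k^*-4\kappa_k,\ s_k^*+4\kappa_k].$$
By (5.2) there is $k_0$ such that, for $k\ge k_0$, the interval $J_k$ lies in the gap with midpoint $s_k$, and
$$\xi_k(x_k^*)=(R_k+a_k^*)\nu_k,\qquad a_k^*\ge a_k/2.$$
Intervals $J_k$ in the same gap are disjoint by the choice of $A$. So all the $J_k$ with $k\ge k_0$ are pairwise disjoint.

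For $s\in J_k$, $k\ge k_0$, define
$$f_0(x)=-\min\Big\{1,\ 4-\frac{|s-s_k^*|}{\kappa_k}\Big\}\cdot\Big(\kappa_k\xi_k(x_k^*)+|s-s_k^*|\,\nu_k,\ \ \kappa_k\Big),$$
and put $f_0(x)=0$ for all other $s$. This function depends only on $s$. Its pieces have a common Lipschitz constant and vanish at the ends of their intervals, so $f_0$ is bounded and Lipschitz. Hence the system
$$\dot x=f_0(x)+\sum_l\chi_l(u)\,(\xi_l(x),1)\tag{5.7}$$
satisfies 2.A and 2.B.

Fix a large $k$, write $a=a_k$ and $\kappa=\kappa_k$, and take the initial state $x_k^*\in[0,1]^n$. Consider a control of period $1/j$ which equals $\hat u_k$ on the fraction $\tau_k$ of each period and is zero otherwise. It is admissible, and $f(x_k^*,u(t))$ has mean zero. Letting $j\to\infty$ in Proposition 2.1 with $w\equiv x_k^*$, we see that $(1,x_k^*)$ belongs to the closure of $F(x_k^*)$.

Suppose now that a trajectory generated by $u(\cdot)\in U_N$ satisfies, for some $T$,
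$$\|(T,x(T))-(1,x_k^*)\|\le\varepsilon:=\frac{a\kappa}{16R}.\tag{5.8}$$
We show that $N\ge c\,2^{kp}/a$.

Put $\zeta(t)=s(t)-s_k^*$. Almost everywhere on the set where $|\zeta|\le3\kappa$,
$$\dot\zeta=\chi(u)-\kappa\ge-\kappa.\tag{5.9}$$
Thus $\zeta$ cannot descend through a subinterval of $[-3\kappa,3\kappa]$ longer than $\kappa$. Since $\zeta(0)=0$ and $|\zeta(T)|<\kappa$, it follows that $|\zeta|\le2\kappa$ on $[0,T]$.

Then (5.9) gives $\int_0^T\chi(u)\,dt\le2\kappa$, and (5.7) gives $x(t)=z_k+O(\kappa)$ on $[0,T]$. Distinct centres $z_l$ in the layer of $k$ are at least $a$ apart, so the exception in Proposition 5.1(a) does not occur. The function $W(t)=\langle\nu_k,y(t)-y_k\rangle-R_k\zeta(t)$ therefore satisfies
$$\dot W=\sum_l\chi_l(u)\big(\langle\nu_k,\xi_l(x)\rangle-R_k\big)-a_k^*\kappa-|\zeta|\ \le\ a\sum_{l\ge k}(l-k+1)\chi_l(u)-\frac{a\kappa}2-|\zeta|.$$
We have $W(0)=0$, while (5.8) gives $W(T)\ge-a\kappa/8$ and $T\ge1/2$. With $\mu_l=\int_0^T\chi_l(u)\,dt$, integration yields
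$$\frac{a\kappa}8+\int_0^T|\zeta|\,dt\le a\sum_{l\ge k}(l-k+1)\mu_l.\tag{5.10}$$

The set where $u^1>2^l$ has measure at most $2^{-lp}$. Hence $\mu_l\le2^{l-1-lp}\le C\kappa\,2^{-(l-k)(p-1)}$, and so
$$\sum_{l\ge k}(l-k+1)^2\mu_l\le C\kappa.$$
Combining this with (5.10), and using the Cauchy–Schwarz inequality for the second estimate, we obtain
$$\int_0^T|\zeta|\,dt\le Ca\kappa,\qquad\sum_{l\ge k}\mu_l\ge\frac{(\kappa/8)^2}{C\kappa}=c\kappa.\tag{5.11}$$

Consider the grid intervals on which $u^1>2^k$, intersected with $[0,T]$. There are at most $N2^{-kp}$ of them, and their total length is at most $2^{-kp}$. Let $\theta_i$ be the increments of $\zeta$ over these intervals. By (5.9) and (5.11), for large $k$,
$$\sum_i\theta_i\ge\sum_{l\ge k}\mu_l-\kappa2^{-kp}\ge c\kappa.$$

Over an interval with $\theta_i>0$ the function $\zeta|\zeta|/2$ increases by at least $\theta_i^2/4$. On the rest of $[0,T]$ its derivative $|\zeta|\dot\zeta$ is at least $-\kappa|\zeta|$. Therefore
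$$\frac14\sum_i(\theta_i)_+^2\le\frac{\varepsilon^2}2+\kappa\int_0^T|\zeta|\,dt\le Ca\kappa^2.$$
The Cauchy–Schwarz inequality now gives $(c\kappa)^2\le N2^{-kp}\cdot Ca\kappa^2$. Thus (5.8) implies
$$N\ge N_k:=c_1\,2^{kp}/a_k,$$
where $c_1>0$ does not depend on $k$.

We have proved that $E(N)\ge a_k\kappa_k/(16R)$ whenever $k$ is large and $N<N_k$. The numbers $N_k$ increase to infinity. For large $N$ choose $k$ with $N_{k-1}\le N<N_k$. By (5.1), $N\ge c\,2^{kp}/a_k\ge2^{k-1}$. Hence
$$N^{1-1/p}E(N)\ge c\Big(\frac{2^{kp}}{a_k}\Big)^{1-1/p}a_k2^{-k(p-1)}=c\,a_k^{1/p}\ge c\,\omega(2^{k-1})\ge c\,\omega(N).\qquad∎$$

Theorems 4.1, 5.1 and 5.2 together give the two integral tests.

**Corollary 5.1.** *Let $n\ge2$, $m\ge1$ and $1<p<\infty$, and let $\omega$ be positive and nonincreasing. Consider autonomous systems satisfying 2.A and 2.B.*

(a) *There are a system, an initial state $x_0$ and $c>0$ such that $h(F(x_0),F^\beta(x_0))\ge c\,\omega(\beta)\beta^{1-p}$ for all large $\beta$ if and only if*
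$$\int_1^\infty\omega(t)^{3n/2}\,\frac{dt}t<\infty.$$

(b) *There are a system, a compact set $X_0$ and $c>0$ such that $E(N)\ge c\,\omega(N)N^{1/p-1}$ for all large $N$ if and only if*
$$\int_1^\infty\omega(t)^{3np/2}\,\frac{dt}t<\infty.$$
*The same holds for $E_*$.*

**Remark 5.1.** Along a subsequence, the gain in Theorem 4.1 can be arbitrarily small. In the proof of Theorem 5.1, replace the magnitudes $2^k$ by $2^{j_k}$ in $\chi_k,\hat u_k,\tau_k,\kappa_k$, where $j_k$ is any strictly increasing sequence of positive integers. The supports of the $\chi_k$ remain ordered and disjoint, and (5.2) still holds. So (5.6) becomes $G(2^{j_k})\ge c\,a_k2^{-j_k(p-1)}$. Given any positive function $\eta(\beta)\to0$, a sufficiently sparse sequence $j_k$ yields
$$\limsup_{\beta\to\infty}\frac{\beta^{p-1}G(\beta)}{\eta(\beta)}=\infty.$$
By (2.2), the analogous statement holds for $E$.

**Remark 5.2.** In Theorem 5.2 the system is fixed, but the worst initial state depends on $N$. For a single initial state, a lower bound $cN^{1/p-1}(\log N)^{-\lambda}$ for all large $N$ is possible when $\lambda>2/(3n)$ and impossible when $\lambda\le2/(3np)$. The intermediate range is not settled here. The examples are locally Lipschitz, and no optimality is claimed among smooth systems or for $n=1$.

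## Conclusion

For autonomous systems satisfying the conditions of [10], the approximations by Euler's broken lines have error $O(\beta^{1-p}+\Delta^{1-1/p}+\delta+\sigma)$. For the set of trajectories, the first two terms cannot be improved. For the integral funnel they can be improved for every system, but for $n\ge2$ not by any power common to all systems. The least possible improvement is governed by the exponent $3n/2$ for the bound on the controls and, uniformly in the initial state, by the exponent $3np/2$ for the time step.
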